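# Global Optimality for Noisy Dual Principal Component Pursuit by a Two-Point Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates a normal vector to a subspace from data containing outliers. Ding et al. (2019) proved that its global minimizers remain close to a true normal when the inliers are noisy. Their argument begins by locating all critical points of the non-smooth objective. This paper proves the same theorem, with the same hypotheses and the same bound, by comparing the objective at a minimizer with its value at the nearest normal vector. The comparison also gives the probabilistic form of the theorem, slightly strengthened.

## 1. Introduction

Dual Principal Component Pursuit (Tsakiris & Vidal, 2018) looks for a vector orthogonal to an unknown subspace $\mathcal S\subset\mathbb R^D$. Given a matrix $\widetilde X$ whose columns are $N$ inliers near $\mathcal S$ and $M$ outliers, it solves

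$$\min_{b\in\mathbb S^{D-1}} f(b):=\|\widetilde X^\top b\|_1. \tag{1}$$

For noiseless inliers, Zhu et al. (2018) gave conditions under which every global minimizer of (1) lies in $\mathcal S^\perp$. In a random model these conditions allow $M$ to be of order $N^2$. Ding et al. (2019) extended both statements to noisy inliers. Their Theorem 1 bounds the angle between a global minimizer and $\mathcal S^\perp$ in terms of a root of a quartic, and their Theorem 2 is the probabilistic counterpart.

Both papers argue in two stages. First-order conditions confine the critical points to a region near $\mathcal S^\perp$ and a region near $\mathcal S$. Objective values then exclude the second region. With noise, the first stage is the difficult one, because the subdifferential mixes inliers and noise inside a discontinuous sign function. We show that this stage can be omitted. The contributions are as follows.

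- We prove Theorem 1 of Ding et al. (2019) from the triangle inequality and one-variable calculus. The proof uses no subdifferentials, optimality conditions or general position assumption.
- We derive their Theorem 2 from the same comparison. The required concentration bounds are proved from textbook inequalities, and a factor $\log D$ disappears.

Our subject is global optimality. We do not treat their results on other critical points or on the convergence of the projected subgradient method.

## 2. Global Optimality by Direct Comparison

### 2.1. Background and notation

Let $d=\dim\mathcal S$, with $1\le d<D$, and let $M,N\ge1$. All data points have unit norm. Write the $j$th noisy inlier as $x_j+\epsilon_j$, where $x_j\in\mathcal S$ and $\epsilon_j\in\mathcal S^\perp$, and collect these components in matrices $X$ and $E$. These are the effective inliers $\widehat{\mathcal X}$ and the effective noise $\widehat{\mathcal E}$ of Ding et al. (2019). With the outliers in $O=[o_1,\dots,o_M]$,

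$$f(b)=\|(X+E)^\top b\|_1+\|O^\top b\|_1 .$$

Every unit vector can be written as

$$b=\sin\theta\; s+\cos\theta\; n, \tag{2}$$

where $s\in\mathcal S$ and $n\in\mathcal S^\perp$ are unit vectors and $\theta\in[0,\pi/2]$ is the principal angle of $b$ from $\mathcal S^\perp$. When $\theta$ is $0$ or $\pi/2$, the undetermined vector is chosen arbitrarily.

The probabilistic statements use the model of Ding et al. (2019).

**Definition 1** (Random spherical model). *Fix $0\le\sigma<1$. All data points are independent. Each outlier is uniform on $\mathbb S^{D-1}$. Each noisy inlier has the law of $z/\|z\|_2$, where $z\sim\mathcal N(0,\frac1dP_{\mathcal S}+\frac{\sigma^2}{D}I)$ and $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$.*

### 2.2. Geometric quantities and their concentration

We keep the quantities of Ding et al. (2019), with shorter names. Below, $s$, $n$ and $b$ range over the unit vectors of $\mathcal S$, $\mathcal S^\perp$ and $\mathbb R^D$ respectively, and $\operatorname{sign}(0)=0$:

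$$c_X:=\frac1N\min_s\|X^\top s\|_1,\qquad c_E:=\frac1N\max_n\|E^\top n\|_1,$$

$$c_{O,\min}:=\frac1M\min_b\|O^\top b\|_1,\qquad c_{O,\max}:=\frac1M\max_b\|O^\top b\|_1,$$

$$\eta_O:=\frac1M\sup_b\big\|(I-bb^\top)\,O\operatorname{sign}(O^\top b)\big\|_2 .$$

When $c_X>0$, the outlier-to-inlier and noise-to-inlier ratios are

$$R_O:=\frac{M\eta_O+D}{Nc_X},\qquad R_E:=\frac{c_E}{c_X}. \tag{3}$$

Let $F_{k,l}$ be the distribution function of the F-distribution with $(k,l)$ degrees of freedom, and put

$$\delta(\sigma):=\sqrt\sigma+\sqrt{(1-\sigma)F_{d,D-d}(\sigma)},\qquad \rho(\sigma):=(1-\sigma)F_{D-d,d}(1/\sigma),$$

with $\rho(0)=1$. The next lemma is needed only for the random model and is proved in Appendix A.

**Lemma 1.** *There is a universal constant $C_0$ such that, in the random spherical model and for every $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*

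$$M\eta_O\le C_0(\sqrt D+t)\sqrt M, \tag{4}$$

$$c_X\ge\sqrt{\tfrac2{\pi d}}\,\rho(\sigma)-\frac{2+t/2}{\sqrt N}, \tag{5}$$

$$2c_E\le7\delta(\sigma)+\frac{t^2}{2N}. \tag{6}$$

### 2.3. Geometry of the global minimizers

Suppose that $b$ turns away from $n$ through an angle $\theta$. Up to noise, the inlier term grows by at least $Nc_X\sin\theta$. At a minimizer, the outlier term must fall by enough to make up for this. We bound that fall in two ways.

**Lemma 2.** *For any dataset, the principal angle $\theta$ of any global minimizer of (1) satisfies*

$$Nc_X\sin\theta\;\le\;2Nc_E+M\min\{\,c_{O,\max}-c_{O,\min},\ \eta_O\,\theta\,\}. \tag{7}$$

*Proof.* Write the minimizer $b$ as in (2). Since $X^\top n=0$ and $E^\top s=0$, the triangle inequality gives

$$\|(X+E)^\top b\|_1\ge Nc_X\sin\theta-Nc_E,\qquad \|(X+E)^\top n\|_1\le Nc_E .$$

Put $\gamma(\tau)=\sin\tau\,s+\cos\tau\,n$ and $h(\tau)=\|O^\top\gamma(\tau)\|_1$. From $f(b)\le f(n)$ we get

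$$Nc_X\sin\theta\le2Nc_E+h(0)-h(\theta).$$

By definition, $h(0)-h(\theta)\le M(c_{O,\max}-c_{O,\min})$.

For the other bound, each sinusoid $o_i^\top\gamma(\tau)$ either vanishes identically or has finitely many zeros in $[0,\theta]$. So $h$ is continuous and, outside a finite set,

$$h'(\tau)=\gamma'(\tau)^\top O\operatorname{sign}(O^\top\gamma(\tau)).$$

Since $\gamma'(\tau)$ is a unit vector orthogonal to $\gamma(\tau)$, we have $|h'(\tau)|\le M\eta_O$. Hence $h(0)-h(\theta)\le M\eta_O\theta$. ∎

### 2.4. Global optimality

We can now prove the main theorem.

**Theorem 1** (Ding et al., 2019, Theorem 1). *Suppose that $R_O<1$ and*

$$32R_E<\Big(\sqrt{R_O^2+8}-3R_O\Big)^{3/2}\Big(\sqrt{R_O^2+8}+R_O\Big)^{1/2}. \tag{8}$$

*Then the equation*

$$u^4+(R_O^2-1)u^2+4R_OR_E\,u+4R_E^2=0 \tag{9}$$

*has exactly two distinct nonnegative roots $t_1<t_2\le1$. If moreover*

$$\frac MN\cdot\frac{c_{O,\max}-c_{O,\min}}{c_X}<t_2-2R_E, \tag{10}$$

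*then every global minimizer of (1) has principal angle $\theta\le\sin^{-1}(t_1)$ from $\mathcal S^\perp$.*

*Proof.* We first identify the roots. The left side of (9) equals $(R_Ou+2R_E)^2-u^2(1-u^2)$, so its nonnegative roots are the zeros in $[0,1]$ of

$$p(u):=u\sqrt{1-u^2}-R_Ou-2R_E .$$

This function is strictly concave, because $p'(u)=2\sqrt{1-u^2}-1/\sqrt{1-u^2}-R_O$ is strictly decreasing. Also $p(0)\le0$ and $p(1)\le0$. The number $c=\frac14\big(R_O+\sqrt{R_O^2+8}\big)$ lies in $(R_O,1)$ and satisfies $1-c^2=c(c-R_O)$. Therefore

$$p\big(\sqrt{1-c^2}\big)=c^{1/2}(c-R_O)^{3/2}-2R_E,$$

and (8) says exactly that this value is positive. So $p$ has two zeros $t_1<t_2$ and is positive between them.

Now let $\theta$ be the principal angle of a global minimizer. The first bound in (7), together with (10), gives

$$\sin\theta<t_2 .$$

The second bound in (7) gives $\sin\theta\le2R_E+R_O\theta$. Multiply by $\cos\theta$ and use $\theta\cos\theta\le\sin\theta$ to obtain

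$$\sin\theta\cos\theta\le2R_E+R_O\sin\theta .$$

This says that $p(\sin\theta)\le0$, so $\sin\theta\notin(t_1,t_2)$. Hence $\sin\theta\le t_1$. ∎

The only property of the definition of $R_O$ used here is $R_O\ge M\eta_O/(Nc_X)$. The theorem therefore remains true when the summand $D$ is deleted from (3).

For the random model the quartic is unnecessary. Substituting $\theta\le\frac\pi2\sin\theta$ in (7) gives

$$\Big(c_X-\frac\pi2\cdot\frac MN\,\eta_O\Big)\sin\theta\le2c_E . \tag{11}$$

**Theorem 2.** *There is a universal constant $C$ with the following property. In the random spherical model, for every $t>0$, with probability at least $1-3e^{-t^2/2}$, every global minimizer of (1) satisfies*

$$\left(\sqrt{\tfrac2{\pi d}}\,\rho(\sigma)-C\,\frac{(\sqrt D+t)\sqrt M}{N}-\frac{2+t/2}{\sqrt N}\right)\sin\theta\;\le\;7\delta(\sigma)+\frac{t^2}{2N}. \tag{12}$$

*Proof.* By a union bound, (4), (5) and (6) hold together with the stated probability. Insert them in (11) and take $C=\pi C_0/2$. ∎

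For fixed $t$, small $\sigma$ and $N\gg d$, the factor on the left stays of order $1/\sqrt d$ while $M$ is at most a small multiple of $N^2/(dD)$. This is the tolerance to quadratically many outliers. The original formulation follows by adjusting constants, as we check in Appendix B.

**Corollary 1** (Ding et al., 2019, Theorem 2). *There are universal constants $C_1,\dots,C_4$ with the following property. In the random spherical model, let $t>0$ and suppose that*

$$M\Big((4\sqrt2+\sqrt2\,t)^2+C_3(\sqrt D\log D+t)^2\Big)\le N^2B^2, \tag{13}$$

*where*

$$B:=\frac{\rho(\sigma)}{\sqrt{\pi d}}-C_4\delta(\sigma)-\frac{4+3t}{2\sqrt{2N}}\ \ge0 .$$

*Then, with probability at least $1-3e^{-t^2/2}$, every global minimizer of (1) satisfies*

$$\sin\theta\le\frac{C_1\delta(\sigma)+\frac t{2\sqrt N}}{\sqrt{\frac2{\pi d}}\,\rho(\sigma)-C_2\frac{t\sqrt M+\sqrt{DM}\log D}{N}-\frac{4+t}{\sqrt N}}. \tag{14}$$

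The original statement has probability $1-10e^{-t^2/2}$ and an additional upper limit on $t$. It leaves the sign condition $B\ge0$ implicit. Some such condition is necessary, since otherwise the right side of (14) can be negative. This happens, for example, with $\sigma=0$, $M=1$, $t=\frac32\sqrt{2N/(\pi d)}$ and $N$ large.

## 3. Comparison with Earlier Analyses

### 3.1. Comparison with the critical point approach

The noiseless proof of Zhu et al. (2018) starts from the Riemannian subdifferential. It uses general position to limit the number of outliers orthogonal to a critical point, which is the origin of the summand $D$ in (3). Ding et al. (2019) follow this plan with noise. As their main text explains, they must then control the set-valued signs of $(X+E)^\top b$ in order to reach the quartic. Ding et al. (2021) extend the theory to estimating a whole basis of $\mathcal S^\perp$, to our knowledge again by way of critical points.

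The quantities and the quartic used here come from the first two of these papers. So does the first bound in (7), which is the comparison that discards critical points near $\mathcal S$. What we add is that the same comparison also does the work of the critical point analysis. Reading $M\eta_O$ as a Lipschitz constant along great circles, and using $\theta\cos\theta\le\sin\theta$, recovers exactly the quartic (9). The inlier term is never differentiated, so its signs never appear.

### 3.2. Comparison with other work on least absolute deviations

Proving stability by comparing objective values is a standard idea. Lerman & Zhang (2014) prove near recovery by global minimizers under spherically symmetric outliers, and Li et al. (2021) establish a sharpness inequality for noiseless DPCP. Those results have different hypotheses and conclusions from Theorem 1.

Differentiating the outlier energy along geodesics appears in Lerman & Zhang (2014) and Maunu et al. (2019). For hyperplanes, the statistic used in the latter paper is equivalent to $\eta_O$, as Zhu et al. (2018) note. Lemma 2 integrates this derivative bound. The cancellation captured by $\eta_O$ matters. Applying the triangle inequality to the outliers would give the Lipschitz constant $Mc_{O,\max}$, which for fixed $D$ has order $M$ instead of $\sqrt M$.

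### 3.3. Comparison of the concentration bounds

Bound (5) is that of Ding et al. (2019). We prove it by the usual symmetrization argument for the permeance statistic (Lerman et al., 2015; Zhu et al., 2018). The truncation of an F-distributed variable at $1/\sigma$ is suggested by the definitions of $\delta$ and $\rho$ in Ding et al. (2019).

Their bound on $\eta_O$ is imported from Zhu et al. (2018) and carries a factor $\log D$. We obtain (4) by counting outliers in intersections of two half-spaces. Discrepancy arguments were used for DPCP earlier by Tsakiris & Vidal (2018).

## Appendix A. Proof of Lemma 1

We use three textbook facts.

**(F1) Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of $k$ independent variables that changes by at most $1$ when any one of them is changed. Then $\mathbb P[Z>\mathbb EZ+t\sqrt k/2]\le e^{-t^2/2}$.

**(F2) Symmetrization and contraction** (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). Let $x_1,\dots,x_N$ be bounded i.i.d. vectors, $T$ a bounded set, and $\xi_j$ independent uniform signs, independent of the $x_j$. Then

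$$\mathbb E\sup_{s\in T}\sum_j\big(\mathbb E|x_j^\top s|-|x_j^\top s|\big)\le2\,\mathbb E\sup_{s\in T}\sum_j\xi_j\,x_j^\top s .$$

**(F3) The Vapnik–Chervonenkis bound** (Vershynin, 2018, Theorem 8.3.23). For $M$ i.i.d. points with law $\mu$ and a class $\mathcal H$ of sets with VC dimension $v\ge1$,

$$\mathbb E\sup_{H\in\mathcal H}\big|\#\{i:o_i\in H\}-M\mu(H)\big|\le C'\sqrt{vM},$$

where $C'$ is universal. Intersections of two half-spaces in $\mathbb R^D$ form a class with $v=O(D)$ (Blumer et al., 1989).

**Outliers.** Let $V$ be the supremum in (F3) for intersections of two open half-spaces, with $\mu$ uniform on the sphere. For orthogonal unit vectors $b,g$ and any unit vector $o$,

$$\operatorname{sign}(b^\top o)\,g^\top o=\sum_{\alpha,\beta\in\{\pm1\}}\alpha\beta\int_0^1\mathbf 1\{\alpha\,b^\top o>0,\ \beta\,g^\top o>r\}\,dr .$$

For each $r$, the four sets have equal $\mu$-measure by reflection symmetry, so their measures cancel in the signed sum. Summing over the outliers gives $g^\top O\operatorname{sign}(O^\top b)\le4V$. Taking the supremum over $g$ and $b$ yields $M\eta_O\le4V$. Changing one outlier changes $V$ by at most $1$, so (F3) and (F1) prove (4).

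**Moments of one inlier.** Let $x+\epsilon$ be a noisy inlier, so that $\|x\|_2^2+\|\epsilon\|_2^2=1$. We claim that

$$\mathbb E\|x\|_2\ge\rho(\sigma),\qquad \mathbb E\|\epsilon\|_2\le\sqrt{1-\rho(\sigma)}\le\delta(\sigma). \tag{15}$$

This is clear for $\sigma=0$. For $\sigma>0$, the model gives independent chi-squared variables with

$$\frac{\|\epsilon\|_2^2}{\|x\|_2^2}=\frac{(\sigma^2/D)\,\chi^2_{D-d}}{(1/d+\sigma^2/D)\,\chi^2_d}\le\sigma^2\Phi,\qquad \Phi:=\frac{\chi^2_{D-d}/(D-d)}{\chi^2_d/d}.$$

On the event $\Phi\le1/\sigma$ we have $\|x\|_2^2\ge1/(1+\sigma)\ge1-\sigma$. Hence $\mathbb E\|x\|_2\ge\mathbb E\|x\|_2^2\ge\rho(\sigma)$. Since $\mathbb P[\Phi>1/\sigma]=F_{d,D-d}(\sigma)$, we also have

$$(\mathbb E\|\epsilon\|_2)^2\le\mathbb E\|\epsilon\|_2^2\le1-\rho(\sigma)=\sigma+(1-\sigma)F_{d,D-d}(\sigma)\le\delta(\sigma)^2 .$$

This proves (15).

**Inliers.** The direction $\omega=x/\|x\|_2$ is uniform on the unit sphere of $\mathcal S$ and independent of $\|x\|_2$. For a unit vector $s\in\mathcal S$ and a standard Gaussian vector $G$ in $\mathcal S$,

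$$\sqrt{2/\pi}=\mathbb E|G^\top s|=\mathbb E\|G\|_2\;\mathbb E|\omega^\top s|\le\sqrt d\;\mathbb E|\omega^\top s| .$$

With (15), this gives $\mathbb E|x^\top s|\ge\sqrt{2/(\pi d)}\,\rho(\sigma)$. Let $Z$ be the supremum on the left of (F2), with $T$ the unit sphere of $\mathcal S$. Then

$$c_X\ge\sqrt{\tfrac2{\pi d}}\,\rho(\sigma)-\frac ZN,\qquad \mathbb EZ\le2\,\mathbb E\Big\|\sum_j\xi_jx_j\Big\|_2\le2\sqrt N .$$

Changing one inlier changes $Z$ by at most $1$, so (F1) proves (5).

**Noise.** By Cauchy–Schwarz, $Nc_E\le\sum_j\|\epsilon_j\|_2$. By convexity, $e^{2u}\le1+7u$ on $[0,1]$. Independence and (15) therefore give

$$\mathbb E\,e^{2Nc_E}\le(1+7\delta(\sigma))^N\le e^{7N\delta(\sigma)}.$$

Markov's inequality proves (6). ∎

## Appendix B. Proof of Corollary 1

Take $C_1=7$, $C_2=C/\log2$, $C_4=1$ and $C_3=K^2/2$, where the universal constant $K$ is large enough that $C_2/K+8/\sqrt K<1/3$. Put

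$$A=\sqrt{\tfrac2{\pi d}}\,\rho(\sigma)<1,\qquad W=\frac{(\sqrt D\log D+t)\sqrt M}{N}.$$

Since $B\ge0$, taking square roots in (13) gives

$$A\ge KW+\sqrt2\,\delta(\sigma)+\frac{3t}{2\sqrt N}. \tag{16}$$

In particular $\delta(\sigma)^2<1/2$. By (15), $\rho(\sigma)\ge1/2$, and so $A\ge1/\sqrt{2\pi d}$. Since $W\ge\sqrt d\,(\log2)/N$, we get $A^2\ge KWA\ge K/(4N)$. Together with (16), this shows that the denominator of (14) is positive:

$$A-C_2W-\frac4{\sqrt N}-\frac t{\sqrt N}\ge A\Big(1-\frac{C_2}K-\frac8{\sqrt K}-\frac23\Big)>0 .$$

Because $D\ge2$, this denominator is at most the factor multiplying $\sin\theta$ in (12). Finally, (16) gives $t<\sqrt N$, so $t^2/(2N)\le t/(2\sqrt N)$. Thus (12) implies (14). ∎

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Vidal, R., Tsakiris, M. C., and Robinson, D. P. Noisy dual principal component pursuit. *International Conference on Machine Learning*, PMLR 97:1617–1625, 2019.

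Ding, T., Zhu, Z., Vidal, R., and Robinson, D. P. Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach. *International Conference on Machine Learning*, PMLR 139:2739–2748, 2021.

Lerman, G. and Zhang, T. $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40, 2014. arXiv:1012.4116.

Lerman, G., McCoy, M. B., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15(2):363–410, 2015.

Li, X., Chen, S., Deng, Z., Qu, Q., Zhu, Z., and So, A. M.-C. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM Journal on Optimization*, 31(3), 2021. arXiv:1911.05047.

Maunu, T., Zhang, T., and Lerman, G. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20(37):1–59, 2019.

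McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *Journal of Machine Learning Research*, 19(18):1–50, 2018.

Vershynin, R. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

Zhu, Z., Wang, Y., Robinson, D. P., Naiman, D. Q., Vidal, R., and Tsakiris, M. C. Dual principal component pursuit: Probability analysis and efficient algorithms. arXiv:1812.09924, 2018.
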